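# The Minimax Regret of Online Gaussian Kernel Density Mode-Seeking

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Mean-Shift (SG-MS) has logarithmic regret for concave kernel profiles, a class that excludes the Gaussian. We determine the best worst-case regret that any algorithm can guarantee for the Gaussian kernel, up to absolute constants, on every compact data domain in every dimension. Apart from the number N of samples, the answer depends only on the ratio of the domain's diameter D to the bandwidth σ. The regret has order log N for D < 2σ and N^{1/3} for D = 2σ. For D > 2σ it has order √N for randomized algorithms and N for deterministic ones. The bounds match uniformly through the transition. For domains contained in a ball of the same diameter, we also find the regret for D < 2σ up to an additive constant, and we attain the optimal deterministic order with one vector of memory. SG-MS itself has linear worst-case regret on any domain with two distinct points.

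## 1. Introduction

The modes of a kernel density estimate (KDE) are widely used as cluster representatives, and Mean-Shift (MS) is the usual way to find them [5]. For the Gaussian kernel, the unnormalized KDE is

$$\sum_{n=1}^N K(x_n,y),\qquad K(x,y)=e^{-\|x-y\|^2/(2\sigma^2)}.$$

Yuan and Li [17] proposed to track a mode as the samples arrive. They measured their SG-MS algorithm by its regret against the best point in hindsight, and bounded the cumulative regret by $O(\log N)$ for concave kernel profiles [17, Proposition 4]. The Gaussian profile is convex. We ask how much of their guarantee any algorithm can retain for this kernel.

Existing theory gives parts of the answer. If the domain has diameter $D<\sigma$, each $K(x,\cdot)$ is strongly concave on its convex hull, and logarithmic regret follows from [8]. For general non-convex problems, randomized algorithms achieve regret $O(\sqrt N)$ with dimension-dependent constants, while deterministic ones can fail [12]. Abernethy et al. [1] relate the orders $\log N$ and $\sqrt N$ to smoothness and non-smoothness of the optimal expected profit. It is also classical that two equally weighted Gaussians become bimodal beyond distance $2\sigma$ [4].

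These results do not give the regret at or near $D=2\sigma$. There the KDE can have a quartic maximum, and the closest work concerns online learning on 4-uniformly convex sets. It gives $O(N^{2/3})$ for adversarial linear losses under a growth condition [11], and $O(N^{1/3}\log^{2/3}N)$ for independent, identically distributed losses [14].

We prove matching bounds for adversarial streams at all diameters, with no gap in logarithmic or dimension factors (Proposition 1). For domains contained in a ball of the same diameter, we obtain the value below the threshold up to an additive constant (Proposition 3). We also construct one change of variables that makes all Gaussian kernels centered in a ball of radius $\sigma$ concave on that ball. This radius is the largest possible, and the construction gives an algorithm with the memory use of SG-MS and the optimal deterministic order of regret (Proposition 4).

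Section 2 states and proves the minimax bounds. Section 3 develops the small-memory algorithm, and Section 4 concludes.

## 2. Minimax Regret of Mode-Seeking

### 2.1. Problem and Main Result

A linear change of coordinates reduces any bandwidth matrix to the identity, so we set $\sigma=1$. Let $X\subset\mathbb R^d$ be compact with diameter $2R>0$, and put

$$Y=\operatorname{conv}X,\qquad \delta=R^2-1,\qquad \delta_+=\max\{\delta,0\}.$$

In round $n$ the algorithm outputs $y_n\in\mathbb R^d$, then sees $x_n\in X$ and earns the profit $K(x_n,y_n)$. Its regret is

$$\mathcal R_N=\max_u\sum_{n=1}^N K(x_n,u)-\sum_{n=1}^N K(x_n,y_n).$$

Up to sign and normalization, this is the definition in [17]. Projection onto $Y$ lowers no profit, so $u$ and $y_n$ may be restricted to $Y$.

Let $V_N^{\rm d}$ be the infimum, over deterministic algorithms that know $X$ and $N$, of the worst regret over streams in $X$. Define $V_N^{\rm r}$ likewise for randomized algorithms, using expected regret on streams fixed in advance. Throughout, $c,C>0$ are absolute constants, and $\asymp$ means equality up to such constants.

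**Proposition 1** *For all $d$, all $X$ as above and all $N\ge2$,*

$$V_N^{\rm r}\asymp\begin{cases}R^2|\delta|^{-1}\log(1+N|\delta|^3),&\delta<-N^{-1/3},\\[2pt] N^{1/3},&|\delta|\le N^{-1/3},\\[2pt] \sqrt{N\min\{\delta,1\}},&\delta>N^{-1/3},\end{cases}$$

*and*

$$V_N^{\rm d}\asymp V_N^{\rm r}+N\min\{\delta_+,1\}^2.$$

*If $\delta\le0$, then $V_N^{\rm d}=V_N^{\rm r}$.*

The proof occupies Sections 2.3.1–2.3.3.

### 2.2. Relation to Stochastic Gradient Mean-Shift

With the Gaussian kernel, SG-MS starts from an arbitrary $y_1$ and sets

$$y_{n+1}=\frac{\sum_{i\le n}w_ix_i}{\sum_{i\le n}w_i},\qquad w_i=K(x_i,y_i).$$

It fails to achieve sublinear regret even on domains so small that every profit is strongly concave in $y$.

**Proposition 2** *Let $a\ne b$. On $n$ copies of $a$ followed by $n$ copies of $b$, SG-MS has regret at least $(n-1)\gamma$, where $\gamma>0$ depends only on $\|a-b\|$.*

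*Proof.* Put $u=y_{2n+1}$ and $t_i=\frac12(\|x_i-y_i\|^2-\|x_i-u\|^2)$. The point $y_{j+1}$ minimizes $\sum_{i\le j}w_i\|x_i-\cdot\|^2$, so this minimum increases by at most $w_j\|x_j-y_j\|^2$ at step $j$. Hence $\sum_iw_it_i\ge0$, and

$$\mathcal R_{2n}\ge\sum_iw_i(e^{t_i}-1)\ge\sum_iw_i(e^{t_i}-1-t_i).$$

Every term of the last sum is nonnegative. For $2\le i\le n$ we have $y_i=a$, $w_i=1$ and $t_i=-\|a-u\|^2/2$. Write $\ell=\|a-b\|$. Each copy of $b$ has weight at least $e^{-\ell^2/2}$, and no weight exceeds 1. Thus $\|a-u\|\ge\ell e^{-\ell^2/2}/2$, which bounds these $n-1$ terms from below. ∎

### 2.3. Regret Analysis

#### 2.3.1 Preliminaries

The threshold $R=1$ comes from Hoeffding's lemma [9]. We need that lemma with a quartic remainder. Set

$$h(s)=\frac{R^4s^4}{800}-\frac{\delta s^2}{2}.$$

**Lemma 1** *Let $\delta\le1$, and let $w$ be a probability measure on $X$ with mean $y$. For every $u\in Y$,*

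$$\mathbf E_{x\sim w}\frac{K(x,u)}{K(x,y)}\le e^{-h(\|u-y\|)}.$$

*Proof.* Put $s=\|u-y\|$ and $Z=\langle u-y,x-y\rangle$. The ratio equals $e^{Z-s^2/2}$. The variable $Z$ has mean zero and lies in an interval of length $2a$, where $a=Rs\le4$. It suffices to show that $\log\mathbf Ee^Z\le a^2/2-a^4/800$.

This is clear if $Z=0$ almost surely. Otherwise, by convexity, we may replace $Z$ by the mean-zero variable on the endpoints of the interval. Then $\psi(t)=\log\mathbf Ee^{tZ}$ has $\psi''(t)=a^2\operatorname{sech}^2(at+b)$ for some $b$, so

$$\psi(1)=\frac{a^2}2-a^2\int_0^1(1-t)\tanh^2(at+b)\,dt.$$

We have $|at+b|\ge a/8$ on a subset of $[0,1/2]$ of measure at least $1/4$. Also $\tanh(a/8)\ge a/10$. The integral is therefore at least $a^2/800$. ∎

For a probability measure $p$ on $X$, write $F_p(u)=\mathbf E_pK(x,u)$. If $y$ maximizes $F_p$, the MS weights $w(dx)\propto K(x,y)p(dx)$ have mean $y$. For $\delta\le1$, Lemma 1 gives $F_p(u)\le F_p(y)e^{-h(\|u-y\|)}$. Moreover $F_p(y)\ge e^{-4}$, and $h\le1$ on $[0,2R]$. With $c_0=e^{-4}/2$, it follows that

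$$F_p(y)-F_p(u)\ge c_0\max\{h(\|u-y\|),0\}\qquad(u\in Y,\ \delta\le1).\tag{1}$$

#### 2.3.2 On Lower Bounds

Translate $X$ so that it contains $\pm Re$ for a unit vector $e$. We use only streams on these two points. By projection, outputs may be taken to be $ye$ with $y$ real. If the sign of a sample has mean $m$, the expected profit is $U(y)+mB(y)$, where

$$U(y)=e^{-(R^2+y^2)/2}\cosh Ry,\qquad B(y)=e^{-(R^2+y^2)/2}\sinh Ry.$$

The function $\Phi(m)=\max_y[U(y)+mB(y)]$ is even and convex. For $R<1$ define

$$\kappa=\frac{R^2e^{-R^2/2}}{2(1-R^2)}.$$

**Lemma 2** *Let $\delta\le1$ and $0<\varepsilon\le1/2$. On $[-\varepsilon,\varepsilon]$, the function $\Phi$ is strongly convex with modulus $cR^2/(|\delta|+\varepsilon^{2/3})$. If $R<1$, then $\Phi$ is smooth near zero and $\Phi''(0)=2\kappa$.*

*Proof.* For $0<m\le\varepsilon$, every maximizer is nonnegative. Writing it as $y=R\tau$, stationarity gives

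$$\operatorname{artanh}\tau-R^2\tau=\operatorname{artanh}m.\tag{2}$$

The left side is strictly convex on $[0,1)$ and vanishes at zero. So the root is unique, and the derivative there is positive, which means $y^2-\delta>0$. At this point $(U+mB)''=-\Phi(m)(y^2-\delta)$. Implicit differentiation gives

$$\Phi''(m)=\frac{B'(y)^2}{\Phi(m)(y^2-\delta)}.\tag{3}$$

Since $0\le y\le R$, we have $B'(y)\ge Re^{-(R+y)^2/2}\ge Re^{-4}$. Also $\Phi\le1$. Equation (2) gives $\tau^3/3-\delta\tau\le2m$, so $y^2\le C(|\delta|+m^{2/3})$. This proves the required bound on $\Phi''$ for $m>0$. Symmetry handles $m<0$, and any jump of $\Phi'$ at zero is upward.

For $R<1$, the solution of (2) is smooth through $m=0$, and (3) gives $\Phi''(0)=2\kappa$. ∎

*The case $\delta\le N^{-1/3}$.* We use a coin of random bias, as in [10]. Draw $m$ from the density $\varepsilon^{-1}\cos^2(\pi m/(2\varepsilon))$ on $[-\varepsilon,\varepsilon]$, and then draw independent signs with mean $m$. Let $\hat m_n$ be the posterior mean after $n$ samples.

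The van Trees inequality [7] states that $\mathbf E(m-\hat m_n)^2\ge(n\mathbf EI(m)+I_0)^{-1}$. Here $I(m)=1/(1-m^2)$ is the Fisher information of one sample, and $I_0=\pi^2/\varepsilon^2$ is that of the prior.

The expected profit in round $n+1$ is at most $\mathbf E\Phi(\hat m_n)$. The best point in hindsight earns at least $N\mathbf E\Phi(m)$ in expectation. So if $\Phi$ is $\lambda$-strongly convex on $[-\varepsilon,\varepsilon]$, then

$$V_N^{\rm r}\ge\frac\lambda2\sum_{n=0}^{N-1}\mathbf E(m-\hat m_n)^2\ge\frac\lambda2(1-\varepsilon^2)\log\Big(1+\frac{N\varepsilon^2}{\pi^2}\Big).\tag{4}$$

Take $\gamma=\max\{|\delta|,N^{-1/3}\}$ and $\varepsilon=\gamma^{3/2}/2$. Lemma 2 gives $V_N^{\rm r}\ge cR^2\gamma^{-1}\log(1+N\gamma^3)$. This yields the first two lower bounds of Proposition 1, since $R^2\ge1-2^{-1/3}$ in the middle range.

*The case $\delta>0$.* Now $U''(0)>0$, so $U$ has maximizers $\pm R\tau$ with $\tau=\tanh(R^2\tau)>0$. For $\rho=\min\{R^2,2\}$,

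$$\tau\ge\tanh(\rho\tau)\ge\rho\tau-\rho^3\tau^3/3,$$

so $\tau^2\ge\frac38\min\{\delta,1\}$. Since $\max U\ge U(R)\ge1/2$, we have $B(R\tau)=\tau\max U\ge\tau/2$.

Use fair independent signs, and let $S$ be their sum. Every algorithm earns at most $N\max U$ in expectation. The better of $\pm R\tau$ earns $N\max U+B(R\tau)|S|$. As $\mathbf E|S|\ge c\sqrt N$, we obtain $V_N^{\rm r}\ge c\sqrt{N\min\{\delta,1\}}$.

*Deterministic algorithms.* Always present whichever of $\pm Re$ is farther from $y_n$. The algorithm earns at most $NU(0)$, and the best point earns at least $N\max U$. For $0<\delta\le1$, apply $\log\cosh t\ge t^2/2-t^4/12$ with $t=Ry$ and $y^2=3\delta/R^4$. This gives

$$\max U-U(0)\ge U(0)\frac{3\delta^2}{4R^4}\ge c\delta^2.$$

For $\delta>1$, the gap is at least $1/2-1/e$. Together with $V_N^{\rm d}\ge V_N^{\rm r}$, this proves all the lower bounds.

#### 2.3.3 On Upper Bounds

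The Gaussian kernel is positive definite, so $K(x,y)=\langle\phi(x),\phi(y)\rangle$ for a map $\phi$ into a Hilbert space. It satisfies

$$\|\phi(u)-\phi(y)\|^2=2-2K(u,y)\le\min\{2,\|u-y\|^2\}.$$

Working in this space avoids both covering arguments and dependence on $d$. The resulting bound has the form of the adaptive gradient bound in [3], but requires no concavity of the profits.

**Lemma 3** *Let $\alpha_n>0$ and $\beta_n\ge0$. Suppose that, for every $p$, every maximizer $y$ of $F_p$ and every $u\in Y$,*

$$F_p(y)-F_p(u)\ge\alpha_n\|\phi(u)-\phi(y)\|^2-\beta_n.$$

*Then, with $A_n=\alpha_1+\dots+\alpha_n$,*

$$V_N^{\rm r}\le\sum_{n=1}^N\Big(\frac{\min\{1,2R^2\}}{4A_n}+\beta_n\Big).\tag{5}$$

*Proof.* We may assume that $X$ is finite. Indeed, rounding samples to an $\varepsilon$-net containing a diametral pair changes the regret by at most $2N\varepsilon$.

The duality theorem [1, Theorem 1], applied to mixed actions, states that

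$$V_N^{\rm r}=\sup\mathbf E\Big[\max_{u\in Y}\sum_nK(x_n,u)-\sum_n\max_yF_{p_n}(y)\Big].$$

The supremum is over laws of the stream, and $p_n$ is the conditional law of $x_n$ given the past.

Fix such a law. Let $b_n$ maximize $F_{p_n}$, and put $\Delta_n=\phi(x_n)-\mathbf E_{p_n}\phi$. These are martingale differences with $\mathbf E\|\Delta_n\|^2\le\min\{1,2R^2\}$. By hypothesis, $K(x_n,u)-F_{p_n}(b_n)\le\ell_n(\phi(u))+\beta_n$, where

$$\ell_n(f)=\langle\Delta_n,f-\phi(b_n)\rangle-\alpha_n\|f-\phi(b_n)\|^2.$$

Complete the square over the whole Hilbert space:

$$\sum_{i\le n}\ell_i(f)=L_n-A_n\|f-f_n\|^2,\qquad L_0=A_0=0.$$

The point $\bar f_n=(A_{n-1}f_{n-1}+\alpha_n\phi(b_n))/A_n$ is determined by $x_1,\dots,x_{n-1}$. By convexity of the squared norm,

$$\begin{aligned}L_n-L_{n-1}&\le\max_f\big[\langle\Delta_n,f-\phi(b_n)\rangle-A_n\|f-\bar f_n\|^2\big]\\&=\langle\Delta_n,\bar f_n-\phi(b_n)\rangle+\frac{\|\Delta_n\|^2}{4A_n}.\end{aligned}$$

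The inner product has mean zero. The expression in the duality formula is at most $L_N+\sum_n\beta_n$, which proves (5). ∎

For $\delta\le1$, inequality (1) lets us take

$$\beta_n=\max_{s\ge0}\big[\alpha_ns^2-c_0\max\{h(s),0\}\big].$$

Each choice of $\alpha_n$ below is nonincreasing, so $A_n\ge n\alpha_n$.

- **$\delta\le-1/2$.** Take $\alpha_n=c_0|\delta|/2$. Then $\beta_n=0$, and (5) is at most $CR^2\log(1+N)$.
- **$-1/2<\delta\le0$.** Take $\alpha_n=\frac{c_0}2\max\{|\delta|,n^{-1/3}\}$. While $n|\delta|^3\le1$, each term of (5) is at most $Cn^{-2/3}$. Afterwards $\beta_n=0$, and each term is at most $C/(|\delta|n)$.
- **$0<\delta\le1$.** For $s^2\ge800\delta$ we have $h(s)\ge s^4/1600$, so $\beta_n\le C(\alpha_n\delta+\alpha_n^2)$. Take $\alpha_n=\min\{n^{-1/3},(\delta n)^{-1/2}\}$. Each term is at most $C(n^{-2/3}+\sqrt{\delta/n})$.
- **$\delta>1$.** The hypothesis of Lemma 3 always holds with $\beta_n=2\alpha_n$. Take $\alpha_n=n^{-1/2}$.

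Summation gives the upper bounds on $V_N^{\rm r}$. It remains to remove the randomness. For $\delta\le0$, the next lemma expresses mixability of the square loss, due to Vovk for an interval [15] and to Vovk and Zhdanov for the Brier game [16]. We also need its defect beyond the threshold.

**Lemma 4** *Let $\delta\le1$, let $q$ be a probability measure on $Y$, and put $Q(x)=\mathbf E_{u\sim q}K(x,u)$. Some $y\in Y$ satisfies $K(x,y)\ge Q(x)-50\delta_+^2$ for all $x\in X$.*

*Proof.* Choose $y$ to minimize the convex function $\max_{x\in X}[\log Q(x)+\|x-y\|^2/2]$, and call the minimum $\log\Lambda$. By the optimality condition, $y$ is the mean of a measure $w$ on the maximizing points. Lemma 1 gives

$$\Lambda=\mathbf E_w\frac{Q(x)}{K(x,y)}\le\sup_se^{-h(s)}\le e^{50\delta_+^2}.$$

Thus $K(x,y)\ge Q(x)/\Lambda\ge Q(x)-50\delta_+^2$. ∎

Apply Lemma 4 to the law of each output of a randomized algorithm. It gives $V_N^{\rm d}\le V_N^{\rm r}+50N\delta_+^2$ for $\delta\le1$. For $\delta>1$, use $V_N^{\rm d}\le N$. This completes the proof of Proposition 1. ∎

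#### 2.3.4 On the Exact Value

Suppose now that $X$, of diameter $2R$, lies in a ball of radius $R$. This holds for all centrally symmetric domains, including boxes and ellipsoids, and for all domains on the line.

**Proposition 3** *For such $X$ and $R<1$, as $N\to\infty$,*

$$V_N^{\rm d}=V_N^{\rm r}=\frac{R^2e^{-R^2/2}}{2(1-R^2)}\,(\log N-\log\log N)+O(1),$$

*where the bound on the error depends only on $R$.*

Takimoto and Warmuth [13] found the analogous expression for the loss $\frac12\|x-y\|^2$ on a ball, with coefficient $R^2/2$. We borrow their idea of horizon-dependent shrinkage toward the center.

*Proof.* Here $O(\cdot)$ may depend on $R$, and $N$ is large. For the lower bound, use (4) with $\varepsilon^2=1/\log N$. Since $\Phi$ is even and smooth near zero, we may take $\lambda=2\kappa-O(\varepsilon^2)$.

For the upper bound, let $X$ be the whole ball, centered at zero. Put

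$$L=\log N,\qquad b=\min\{2\kappa,1\},\qquad \omega_n=b\log\frac{N+L}{n+L},\qquad W_n=n+\omega_n.$$

Since $\omega_n\le L$, the decrement $\eta_n=\omega_n-\omega_{n+1}$ is at most $2\kappa/W_n$. Since $\omega_n\ge bL/2$ for $n\le L$,

$$\sum_{n=0}^{N-1}W_n^{-1}\le\log(N/L)+O(1),\qquad\sum_{n=0}^{N-1}W_n^{-2}=O(1).\tag{6}$$

Define

$$G_n(u)=\omega_nK(0,u)+\sum_{i\le n}K(x_i,u),\qquad P_n=\max G_n-\omega_n.$$

Then $P_0=0$, and $P_N$ is the best profit in hindsight.

Fix $n$ and write $W=W_n$. Let $m$ maximize $G_n$, and put $M=G_n(m)$ and $s=R^2-\|m\|^2$. Note that $M\ge G_n(0)\ge We^{-R^2/2}$. The algorithm outputs

$$y_{n+1}=\big(1-e^{-s/2}/M\big)m.$$

For any $x$ in the ball, $v=x-m$ and $t=\|v\|^2$ satisfy

$$t\le s-2\langle v,m\rangle.\tag{7}$$

Average (7) with the MS weights of $G_n$ at $m$. Their covariance has trace at most $s$, so $\nabla^2G_n(m)\preceq-M(1-s)I$.

Now take $x=x_{n+1}$, and let $m+z$ maximize $G_{n+1}$. By (1), and because $K$ is 1-Lipschitz,

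$$\tfrac12c_0|\delta|W\|z\|^2\le G_n(m)-G_n(m+z)\le(1+\eta_n)\|z\|.$$

Hence $\|z\|=O(1/W)$. The first three directional derivatives of $K$ are bounded by absolute constants. Taylor expansion, followed by maximization of the quadratic in $z$, gives

$$\begin{aligned}P_{n+1}-P_n&=G_n(m+z)-M+K(x,m+z)+\eta_n\big(1-K(0,m+z)\big)\\&\le e^{-t/2}+\frac{te^{-t}}{2M(1-s)}+\frac{\kappa\|m\|^2}W+O(W^{-2}).\end{aligned}$$

A first-order expansion and (7) give

$$K(x,y_{n+1})\ge e^{-t/2}+\frac{e^{-(s+t)/2}(t-s)}{2M}-O(W^{-2}).$$

The function $t\mapsto te^{-t/2}-se^{-s}e^{t/2}$ is concave on $[0,4]$. It vanishes at $s$, with slope $(1-s)e^{-s/2}$. Its tangent inequality, multiplied by $e^{-t/2}$, reads

$$te^{-t}-(1-s)e^{-(s+t)/2}(t-s)\le se^{-s}.$$

Finally, $e^{-s}/(1-s)$ increases on $[0,1)$, so

$$\frac{se^{-s}}{2M(1-s)}\le\frac{\kappa s}{R^2W}\le\frac{\kappa(1-\|m\|^2)}W.$$

Combining the last four displays gives $P_{n+1}-P_n-K(x,y_{n+1})\le\kappa/W+O(W^{-2})$. Sum over $n$ and use (6). ∎

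### 2.4. An Example

Take normalized RGB features in $[0,1]^3$, so that $R^2=3/(4\sigma^2)$. The individual profits are all concave on the cube only when $\sigma\ge\sqrt3$. Nevertheless, at $\sigma=1$ the minimax regret is $\kappa(\log N-\log\log N)+O(1)$ with $\kappa\approx1.03$. At $\sigma=\sqrt3/2$ it has order $N^{1/3}$. At any smaller fixed bandwidth, every deterministic algorithm has linear regret on some stream, however much memory it uses.

## 3. Application to Small-Memory Mode-Seeking

Lemma 3 gives no explicit algorithm, and the algorithm of Proposition 3 stores the stream. SG-MS keeps only a vector and a scalar. We now obtain the optimal deterministic order with comparable memory, on a ball of radius $R$ centered at zero.

Define

$$T(r)=\int_0^re^{-t^2}dt,\qquad\Theta(y)=T(\|y\|)\frac y{\|y\|},\qquad\Theta(0)=0.$$

The map $\Theta$ is a diffeomorphism from this ball onto the ball $\mathcal B$ of radius $T(R)$. Let $\Psi$ be its inverse. At a point with $\|y\|=r$, the symmetric matrix $D\Psi$ has eigenvalue $e^{r^2}$ along $y$ and $r/T(r)$ across $y$. Both lie in $[1,e^{r^2}]$.

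Online learning under a convexifying change of variables is studied in [2, 6], where the existence of such a map is assumed. The next lemma supplies one for the Gaussian kernel.

**Lemma 5** *Let $R^2\le7/6$ and $\|x\|\le R$. Let $\theta$ move with constant velocity in $\mathcal B$, and put $y=\Psi(\theta)$ and $r=\|y\|$. Then $K=K(x,y)$ satisfies*

$$\ddot K\le-K\|\dot y\|^2\,(r^2/6-\delta).$$

*In particular, if $R\le1$, all the functions $K(x,\Psi(\cdot))$ are concave on $\mathcal B$.*

*Proof.* By continuity, assume $r>0$. Define

$$a=\frac{e^{r^2}T(r)-r}{r^3}=\sum_{j\ge1}\frac{2^jr^{2j-2}}{(2j+1)!!},\qquad b=\frac a{1+r^2a},\qquad\mu=(1-b)r.$$

Write $\dot y=v_1e_1+v_2e_2$, where $e_1=y/r$ and $e_2$ is an orthogonal unit vector. Put $\xi_i=\langle x,e_i\rangle$. If $d=1$, take $v_2=\xi_2=0$.

A uniform straight motion with polar coordinates $(\rho,\vartheta)$ satisfies $\ddot\rho=\rho\dot\vartheta^2$ and $\rho\ddot\vartheta=-2\dot\rho\dot\vartheta$. Substituting $\rho=T(r)$ gives

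$$\ddot y=(2rv_1^2+arv_2^2)e_1+2brv_1v_2e_2.$$

Consequently,

$$\begin{aligned}-\ddot K/K&=\|\dot y\|^2-\langle x-y,\dot y\rangle^2-\langle x-y,\ddot y\rangle\\&=(1-\xi_1^2+r^2)v_1^2-2\xi_2(\xi_1-\mu)v_1v_2+\big(1-\xi_2^2-ar(\xi_1-r)\big)v_2^2.\end{aligned}$$

Since $1\ge\xi_1^2+\xi_2^2-\delta$, this is at least

$$\big(\xi_2v_1-(\xi_1-\mu)v_2\big)^2+(r^2-\delta)v_1^2+(J-\delta)v_2^2,$$

where

$$J=(2-2b-a)r\xi_1+\big(a-(1-b)^2\big)r^2.$$

It remains to show that $J\ge r^2/6$. From $j=2$ onward, successive terms of the series for $a$ have ratio at most $2r^2/7\le1/3$. Therefore

$$\tfrac23+\tfrac4{15}r^2\le a\le\tfrac23+\tfrac25r^2.$$

These bounds give $a\le\frac23(1+r^2a)$, so $b\le\frac23$. They also give

$$\frac1b=r^2+\frac1a\le r^2+\frac{3/2}{1+2r^2/5}\le\frac32+\frac35r^2.$$

Hence $b\ge\frac23-\frac4{15}r^2$ and $b\ge\frac49$. It follows that $|2-2b-a|\le\frac25r^2$, and

$$\frac J{r^2}\ge\frac23-\frac{25}{81}+\frac4{15}r^2-\frac25rR\ge\frac{29}{81}-\frac3{20}R^2>\frac16.\qquad∎$$

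For $R>1$, no parametrization of the ball by a convex set makes all profits concave. Otherwise, average the parameters of the two maximizers of $U$ in Section 2.3.2. The resulting point would earn more than $U(0)=e^{-R^2/2}$ on both $\pm Re$, which is impossible.

Algorithm 1 is projected gradient ascent in the new variable, with step sizes of the form used in [3, 8]. For $\delta\le0$, take $\alpha_n$ from Section 2.3.3. For $0<\delta\le1/6$, take $\alpha_n=n^{-1/3}$.

> Initialize $\theta\leftarrow0$, $A\leftarrow0$.
> **for** $n=1,2,\dots$ **do**
> &emsp;Output $y_n=\Psi(\theta)$ and receive $x_n$.
> &emsp;$g\leftarrow K(x_n,y_n)\,D\Psi(\theta)(x_n-y_n)$
> &emsp;$A\leftarrow A+\alpha_n$
> &emsp;$\theta\leftarrow$ the projection of $\theta+g/(2A)$ onto $\mathcal B$
> **end for**

**Algorithm 1:** Reparametrized Online Mean-Shift

The state consists of $d+O(1)$ numbers. A round takes $O(d)$ arithmetic operations and $O(1)$ scalar function evaluations, including one of $T^{-1}$. The horizon is not needed.

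**Proposition 4** *On a ball of radius $R$ with $R^2\le7/6$, Algorithm 1 has regret at most $CV_N^{\rm d}$ for every stream and every $N\ge2$.*

*Proof.* Let $k_n=K(x_n,\Psi(\cdot))$, let $\theta_n$ be the iterate used in round $n$, and put $g_n=\nabla k_n(\theta_n)$. Fix $\theta\in\mathcal B$ and put $s_n=\|\theta-\theta_n\|$.

Along the segment $\theta_n+t(\theta-\theta_n)$ we have $e^{-4}s_n^2\le K\|\dot y\|^2\le Cs_n^2$. Since $r\ge T(r)$ and the density $2(1-t)$ on $[0,1]$ has variance $1/18$,

$$\int_0^1(1-t)r^2\,dt\ge\int_0^1(1-t)\|\theta_n+t(\theta-\theta_n)\|^2dt\ge\frac{s_n^2}{36}.$$

By Lemma 5, the Taylor remainder $\int_0^1(1-t)\ddot K\,dt$ is at most $-c_0h(s_n)$ when $\delta\le0$. When $\delta>0$, it is at most $-cs_n^4+C\delta s_n^2$. In both cases,

$$k_n(\theta)-k_n(\theta_n)\le\langle g_n,\theta-\theta_n\rangle-\alpha_ns_n^2+\beta_n,$$

where $\beta_n$ is as in Section 2.3.3 for $\delta\le0$, and $\beta_n=C(\alpha_n+\delta)^2$ for $\delta>0$.

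The projection step gives

$$\langle g_n,\theta-\theta_n\rangle\le A_n(s_n^2-s_{n+1}^2)+\frac{\|g_n\|^2}{4A_n}.$$

The distance terms $A_{n-1}s_n^2-A_ns_{n+1}^2$ telescope, and $\|g_n\|\le CR$. Hence

$$\mathcal R_N\le\sum_{n=1}^N\big(CR^2/A_n+\beta_n\big).$$

For $\delta\le0$, this sum was bounded in Section 2.3.3. For $\delta>0$, it is at most $C(N^{1/3}+N\delta^2)$. Both bounds are at most $CV_N^{\rm d}$ by Proposition 1. ∎

By Proposition 1, the same guarantee holds on every compact subset of the ball with diameter $2R$. For $R^2>7/6$ we have $V_N^{\rm d}\asymp N$, so every deterministic algorithm has the optimal order.

## 4. Conclusion and Future Work

For the Gaussian kernel and arbitrary streams from a fixed compact domain, logarithmic regret is achievable exactly when the diameter is below $2\sigma$. Sublinear deterministic regret is achievable exactly when it is at most $2\sigma$, and the order at equality is $N^{1/3}$. Up to absolute constants, a diametral pair of points is as hard as the whole domain. These are worst-case statements and do not conflict with the convergence of SG-MS on independent samples.

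We have not determined the leading constant at the critical diameter, or the analogue of Proposition 3 for domains whose smallest enclosing ball has a larger diameter. We also do not know whether $O(d)$ memory suffices on those domains all the way to the threshold.
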